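# Optimal Regret for Cooperative Stochastic Bandits with Asynchronous Agents and Constrained Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cooperative bandit model of Yang et al. (NeurIPS 2021), in which $M$ agents act at different rates on the same $K$ Bernoulli arms. Each agent may pull any arm but observes only its local arms. Let $\rho$ be the total action rate divided by the rate of the agents that can observe the best arm. The known regret bound multiplies $\log T$ by $K$ and by a ratio of action rates, and the optimal regret was left open. We propose `AAE-POOL`, whose regret is at most $(1+o(1))(c_1\log T+c_2\,\rho\log\rho)$, where $c_1$ is the Lai–Robbins constant and $c_2$ is explicit. Both constants are optimal among algorithms whose guarantees do not deteriorate when a suboptimal arm is rarely observed. We also prove a finite-time bound in which constrained feedback costs only an additive, horizon-free term.

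## 1 Introduction

In a stochastic multi-armed bandit, a learner pulls one of $K$ arms in each round and is judged by its regret against the best arm. Lai and Robbins [2] determined the optimal coefficient of $\log T$ in the regret. Cooperating agents that can all observe every arm can attain the same coefficient as a group [3].

Yang et al. [1] introduced a heterogeneous version, the *Feedback-constrained Cooperative Multi-agent MAB* (`FC-CMA2B`). Agents act at different rates, and each observes only a local subset of the arms. All of them compete with the globally optimal arm $i^*$. An agent that cannot observe $i^*$ must rely on evidence gathered by others, and it cannot afford optimism about every rarely observed arm.

For their algorithm `AAE-LCB`, Yang et al. state the regret bound $O(\sum_i K\Theta_i\log T/(\Theta_{i^*}\Delta_i))$. Here $\Delta_i$ is the gap of arm $i$, and $\Theta_i$ is the total rate of the agents that can observe it. They leave an algorithm with optimal regret as an open problem.

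We know of no later improvement in this model. Subsequent work compares each agent with its best *local* arm [4, 5, 6], or lets asynchronous agents observe all arms [7]. Horizon-free regret for a player who uses data collected by a separate explorer is known in decoupled bandits [8, 9], where $O(K/\Delta_{\min})$ is attainable, and in tiered learning [10]. In those models the explorer can sample any arm in every round, so no arm is slower than another.

**Contributions.** Let $\Theta$ be the total action rate and $\rho=\Theta/\Theta_{i^*}$.

*Algorithm design using pooled evidence.* `AAE-POOL` keeps the two stages of `AAE-LCB`. It eliminates arms against a lower bound on the best mean that pools evidence across arms. It orders the surviving local arms by a separate index, so that slow agents spend few of their observations on poor arms.

*Regret lower and upper bounds.* We show that the optimal regret, in the worst case over local sets and rates, is asymptotically $c_1\log T+c_2\rho\log\rho$. In particular, the coefficient of $\log T$ does not depend on the local sets or the rates. In finite time, the additive cost is $O(\rho(K+\log\rho)/\Delta_{\min})$, plus a term caused by simultaneous decisions. We give lower bounds for both the $K$ and the $\log\rho$ in this expression.

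## 2 Problem Setup

**The `FC-CMA2B` model.** There is a set $\mathcal K$ of $K\ge2$ arms with independent Bernoulli rewards of means $\mu_i\in(0,1)$, not all equal. We call $\mu=(\mu_i)_i$ the *instance*. Agent $j\in\{1,\dots,M\}$ has a local set $\mathcal K_j\subseteq\mathcal K$, possibly empty, and acts in slots $\omega_j,2\omega_j,\dots$, where $\omega_j\in\mathbb N^+$. Its rate is $\theta_j=1/\omega_j$. We call $(\mathcal K_j,\omega_j)_j$ the *system*. Every arm is local to some agent.

An agent may pull any arm, but it observes the reward only if the arm is local. An observation made in slot $t$ is available to all agents from slot $t+1$.

An algorithm knows neither $\mu$ nor the horizon. It may use the system, which the agents can share in one initial broadcast. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The expected regret $R_T$ is the expected sum of the gaps of all arms pulled in slots $1,\dots,T$.

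**Additional notations and terminologies.** Put
$$\mathcal A_i=\{j:i\in\mathcal K_j\},\qquad \Theta_i=\sum_{j\in\mathcal A_i}\theta_j,\qquad\Theta=\sum_j\theta_j .$$
We call $\Theta_i$ the rate of arm $i$. Let $i^*$ be an optimal arm of largest rate, and write $\Theta_*=\Theta_{i^*}$ and $\rho=\Theta/\Theta_*$. The smallest and largest positive gaps are $\Delta_{\min}$ and $\Delta_{\max}$. With $\mathrm{KL}$ the Bernoulli relative entropy, define
$$c_1=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{KL}(\mu_i,\mu^*)},\qquad c_2=\frac{\Delta_{\min}}{\mathrm{KL}(\mu^*,\mu^*-\Delta_{\min})}.$$

We regard the successive observations of each arm as an infinite sequence drawn in advance, with simultaneous observations ordered by agent index. Let $S_i(n)$ be the sum of the first $n$ terms for arm $i$. Let $n_i(t)$ be the number of observations of $i$ before slot $t$, and $\hat\mu_i(t)$ their mean.

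A *dyadic* number is an element of $\{1,\frac12,\frac14,\dots\}$. The letter $C$ denotes universal constants. We use the following fact throughout: agents of total rate $\vartheta$ make between $\vartheta L-M$ and $\vartheta L+M$ decisions in any $L$ consecutive slots, and at most $\vartheta L$ decisions in the first $L$ slots.

## 3 Algorithm Design

Time is divided into epochs $\tau=1,2,4,\dots$, where epoch $\tau$ consists of the slots $\tau\le t<2\tau$. Put
$$N_\tau=2\Theta\tau+3,\qquad\beta_\tau=\log N_\tau+4\log\log N_\tau .$$
In this section, $t$ is a slot of epoch $\tau$.

### 3.1 Stage 1: Selecting a local arm

We use the KL confidence intervals of [11]:
$$[L_i(t),U_i(t)]=\{x\in[0,1]: n_i(t)\,\mathrm{KL}(\hat\mu_i(t),x)\le\beta_\tau\}.$$
An unobserved arm has the interval $[0,1]$.

When observations are spread over many good arms, no single $L_i(t)$ need be close to $\mu^*$. We therefore also define the *surplus* above $x\in\mathbb R$:
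$$f_{i,t}(x)=\max_{0\le n\le n_i(t)}\big(S_i(n)-nx\big),\qquad F_t(x)=\sum_i f_{i,t}(x).$$
The function $F_t(x)$ is nondecreasing in $t$. In $x$ it is continuous, strictly decreasing where positive, and zero for $x\ge1$. For dyadic $\delta$ with $N_\tau\delta^2\ge1$, set
$$\Gamma_\tau(\delta)=\frac{2K+\log(N_\tau\delta^2)}{\delta}.$$

A *certificate* consists of a score, a resolution $\delta$, and a distribution over arms. Once some observation exists, we form two kinds.

- **Single.** Each observed arm $i$ gives a certificate with resolution $\delta=1/n_i(t)$, score $L_i(t)-\delta$, and the point mass at $i$.
- **Pooled.** For each dyadic $\delta$ with $N_\tau\delta^2\ge1$, let $x$ be the unique root of $F_t(x)=\Gamma_\tau(\delta)$. The certificate has resolution $\delta$, score $x-2\delta$, and probabilities proportional to $f_{i,t}(x)^6$.

The *floor* $B_t$ is the largest score. Let $\delta_t$ and $q_t$ be the resolution and distribution of a certificate attaining it. Before the first observation, $B_t=-\infty$.

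The candidate set is reset in every epoch:
$$\mathcal C_t=\{i:\ U_i(s)\ge B_s\text{ for all }\tau\le s\le t\}.$$
If agent $j$ has a local candidate, it pulls the arm of $\mathcal K_j\cap\mathcal C_t$ with the largest *priority*
$$I_i(t)=\min_{1\le n\le n_i(t)}\frac{S_i(n)+b_i}{n},\qquad b_i=\sqrt{\Theta_i\tau/K}.$$
Unobserved arms have priority $+\infty$.

Several ingredients come from earlier work. Arm elimination is due to [12]. Pooling arms to bound an extreme mean appears in [13]. The level $\log(N_\tau\delta^2)$ follows the idea of MOSS [14], and bonuses that decay as $1/n$ are used in [15].

### 3.2 Stage 2: Selecting an external arm

An agent with no local candidate acts pessimistically, as in [1]. Full pessimism is needed only while the leading certificate rests on very many observations. For observed arms we therefore define the *relaxed* bounds
$$\tilde L_i(t)=\hat\mu_i(t)-\sqrt{\frac{3\log(Kn_i(t)\beta_\tau/\delta_t)}{n_i(t)}}.$$

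---

**Algorithm 1** `AAE-POOL`: the decision of agent $j$ in slot $t$

1. Compute $B_t$, $\delta_t$, $q_t$ and $\mathcal C_t$ from the shared observations.
2. *Stage 1.* If $\mathcal K_j\cap\mathcal C_t\ne\emptyset$, pull its arm of largest priority.
3. *Stage 2.* Otherwise, if $\max_i\tilde L_i(t)\ge B_t$, pull a maximizer of $\tilde L_i(t)$. If not, draw an arm from $q_t$. (If no observation exists yet, pull any arm.)
4. If the pulled arm is local, broadcast its reward.

---

## 4 Regret Results

Call an algorithm *uniformly consistent* if, for every $\mu$, $M$, $r$ and $\alpha>0$, there is a constant $A$ such that $R_T\le AT^\alpha$ for all $T$ and all systems with at most $M$ agents and $\rho\le r$. This formalizes the design goal of [1]: the guarantee may depend in any way on $\rho$, but not on the slowest suboptimal arm.

**Theorem 1 (Asymptotic Regret Lower Bound).** *Fix a uniformly consistent algorithm, an instance with a unique optimal arm, and $\eta>0$. For every sufficiently large $r$, there is a three-agent system with $\rho\le r$ on which*
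$$R_T\ge(1-\eta)\,(c_1\log T+c_2\,r\log r)\qquad\text{for all }T\ge T_r:=\frac{c_2\,r\log r}{\Delta_{\min}}.$$

**Theorem 2 (Finite-time Regret Lower Bound).** *Let $0<\Delta\le1/4$ and let $\omega\ge2$ be an integer. Suppose one agent holds arm $1$ and acts in every slot, and a second agent holds the other arms and acts every $\omega$ slots. Every algorithm satisfies the following.*

*(a) If $K\ge3$, there are a horizon $T\le K\omega/\Delta^2$ and an instance with $\Delta_{\min}=\Delta$, $\Delta_1\ge1/4$ and $\rho=\omega+1$ such that $R_T\ge(K-1)\omega/(256\Delta)$.*

*(b) For $T=(1+\lfloor\log\omega/(64\Delta^2)\rfloor)\,\omega$, there is an instance with $\Delta_{\min}=\Delta$ on which either*
$$\rho=\omega+1\ \text{ and }\ R_T\ge\frac{\omega\log\omega}{128\Delta},\qquad\text{or}\qquad\rho\le2\ \text{ and }\ R_T\ge\frac{\sqrt\omega\log\omega}{256\Delta}.$$

Thus a cost of order $\rho K/\Delta_{\min}$ is unavoidable in the worst case. A cost of order $\rho\log\rho/\Delta_{\min}$ can be avoided only by accepting polynomial dependence on the rate of a slow suboptimal arm. Both theorems are proved in the appendix.

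**Theorem 3 (Expected Regret for `AAE-POOL`).**

*(i) For every instance, system and horizon,*
$$R_T\le C\left(\sum_{i:\Delta_i>0}\frac{\log(2+\Theta T)}{\Delta_i}+\frac{\rho\,(K+\log\rho)}{\Delta_{\min}}+\rho KM\Delta_{\max}\right).$$

*(ii) For every instance $\mu$ with a unique optimal arm, every $M$ and every $\eta>0$, there is a constant $A(\mu,M,\eta)$ such that, for all $T$ and all systems with at most $M$ agents,*
$$R_T\le(1+\eta)\,(c_1\log T+c_2\,\rho\log\rho)+A(\mu,M,\eta).$$

By part (i), `AAE-POOL` is uniformly consistent. Theorems 1 and 3 therefore give the following.

**Corollary 1.** *Fix an instance with a unique optimal arm.*

*(a) On every system, `AAE-POOL` satisfies $\limsup_{T\to\infty}R_T/\log T\le c_1$.*

*(b) Fix $M\ge3$. The worst-case regret of `AAE-POOL` over systems with at most $M$ agents and $\rho\le r$ is*
$$(1+o(1))\,(c_1\log T+c_2\,r\log r)$$
*as $r\to\infty$, uniformly in $T\ge T_r$. No uniformly consistent algorithm has asymptotically smaller worst-case regret.*

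We now compare with [1]. Pinsker's inequality gives $c_1\le\sum_i1/(2\Delta_i)$. The coefficient of $\log T$ in [1, Theorem 2] is at least $\sum_i(16+8K\Theta_i/\Theta_*)/\Delta_i$, with both sums over suboptimal arms. Our results also show that two statements of [1] need amendment.

First, their upper bound cannot hold as printed. In Theorem 2(a) with $K=3$ and $\Delta=1/\omega$, it evaluates to $O(\omega\log\omega)$, while the regret is at least $\omega^2/128$. Their count of external pulls needs $\Theta$ in place of $\Theta_i$, which leads to $O(K\rho\sum_i\log T/\Delta_i)$. Theorem 3 removes the factor $K\rho$ from the logarithmic term.

Second, [1, Theorem 1] asserts a lower bound of order $\rho^\sigma\log(\Theta T)$, for $0<\sigma<1$, as $T,\rho\to\infty$. This cannot hold for an unrestricted joint limit, since for a fixed number of agents Theorem 3 gives $R_T=O(\log T)$ when $\log T\ge\rho^2$.

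### 4.1 A Proof for Theorem 3

We first show that the floor approaches $\mu^*$ at a speed governed by $\Theta_*$. We then bound separately the local pulls made under an accurate floor and all remaining pulls.

For $u>0$, define
$$\xi_i(u)=u\sup_{n\ge0}\big(|S_i(n)-n\mu_i|-nu\big)\ \ge 0.$$
Directly from the definitions,
$$f_{i,t}(x)\le\xi_i(u)/u\qquad\text{whenever }x\ge\mu_i+u.\tag{1}$$
We use three events.

- $\mathcal V_\tau$: $n\,\mathrm{KL}(S_i(n)/n,\mu_i)\le\beta_\tau$ for all $i$ and $1\le n\le N_\tau$. On this event, all confidence intervals of epoch $\tau$ are valid. Put $p_\tau=\mathbb P(\mathcal V_\tau^c)$.
- $\mathcal E_\tau(u)$: $\sum_i\xi_i(\delta)<\delta\,\Gamma_\tau(\delta)$ for all dyadic $\delta\ge u$. Here $u$ is dyadic and $N_\tau u^2\ge1$.
- $\mathcal H(u)$: $S_i(n)/n-\sqrt{3\log(Kn/u)/n}\le\mu_i$ for all $i$ and $n\ge1$. Here $u\le1$. On this event, $\tilde L_i(t)\le\mu_i$ whenever $\delta_t/\beta_\tau\le u$.

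The following standard estimates are proved in Appendix A.1.

**Lemma 1.** *For $z\ge0$, $\mathbb P(\xi_i(u)\ge z)\le2e^{-8z}$. Moreover,*
$$p_\tau\le\frac{CK}{N_\tau\log^2N_\tau},\qquad\mathbb P(\mathcal E_\tau(u)^c)\le2(N_\tau u^2)^{-4},\qquad\mathbb P(\mathcal H(u)^c)\le u^6.$$

We also need a comparison of thresholds. If $\delta<u$ are dyadic and $N_\tau\delta^2\ge1$, then
$$\Gamma_\tau(\delta)\ge\Gamma_{2\tau}(u).\tag{2}$$
To see this, put $r=u/\delta\ge2$ and $g=\delta\Gamma_\tau(\delta)\ge4$. Since $N_{2\tau}\le2N_\tau$,
$$u\Gamma_\tau(\delta)=rg\ge g+4(r-1)\ge g+\log(2r^2)\ge u\Gamma_{2\tau}(u).$$

**Growth of the surplus.** Fix an epoch $\tau$ and a level $\lambda$. Call arm $i$ *high* in slot $t$ if $i\in\mathcal C_t$ and $I_i(t)\ge\lambda$. In that case
$$S_i(n_i(t))+b_i\ge\lambda\,n_i(t).\tag{3}$$
The set of high arms can only shrink during the epoch. An acting agent that holds a high arm pulls and observes some high arm. We call this a *high observation*.

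Suppose that arm $a$ is high throughout the epoch. For $s=0,1,\dots$, let $J_s$ be the set of slots in which the largest rate of a high arm lies in $[2^s\Theta_a,2^{s+1}\Theta_a)$. These sets are intervals that partition the epoch, in decreasing order of $s$. The fastest high arm in the last slot of $J_s$ is high throughout $J_s$. Counting the decisions of its agents gives
$$\#\{\text{high observations in }J_s\}\ge2^s\Theta_a|J_s|-M.\tag{4}$$

**Lemma 2.** *If arm $a$ is high at level $\lambda$ throughout epoch $\tau$, then for every $u>0$,*
$$\Theta_a\tau\le\frac{2F_{2\tau}(\lambda-u)+5\sqrt{K\Theta_a\tau}}{u}+3KM.$$

*Proof.* By (3), an arm that is high in slot $t$ satisfies $u\,n_i(t)\le f_{i,2\tau}(\lambda-u)+b_i$. If $t\in J_s$, it also has $b_i\le\sqrt{2^{s+1}\Theta_a\tau/K}$. Apply this at the last slot of $J_s$ in which $i$ is high, and allow $M$ further observations in that slot. Summing over arms and using (4),
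$$2^s\Theta_a|J_s|\le\frac{F_{2\tau}(\lambda-u)+\sqrt{2^{s+1}K\Theta_a\tau}}{u}+(K+1)M.$$
Divide by $2^s$ and sum over $s$. The claim follows from $\sum_{s\ge0}2^{(1-s)/2}<5$ and $2(K+1)\le3K$. ∎

The next lemma is used mainly with $a=i^*$. The general form is needed for part (ii).

**Lemma 3.** *Suppose that $\Theta_a\tau\ge12KM$, and that no agent holding an arm of mean above $\mu_a$ acts before slot $2\tau$. Let $u$ be dyadic with*
$$y:=\frac{u^2\Theta_a\tau}{K+\log(\Theta/\Theta_a)}\ge400.$$
*Then $F_{2\tau}(\mu_a-2u)\ge\Gamma_{2\tau}(u)$ with probability at least $1-p_\tau-Cy^{-3}$.*

*Proof.* We have $N_\tau u^2\ge y$ and $ub_a\ge\sqrt y$. By Lemma 1, the events $\mathcal V_\tau$, $\mathcal E_\tau(u)$ and $\{\xi_a(u)\le ub_a\}$ hold together with the stated probability. Assume they hold.

Suppose first that $a$ is eliminated in some slot $t$ of the epoch, so that $B_t>U_a(t)\ge\mu_a$. All observed arms have mean at most $\mu_a$, so all single scores are below $\mu_a$. Hence some pooled certificate has $x-2\delta>\mu_a$. Unobserved arms have zero surplus, so (1) gives
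$$\Gamma_\tau(\delta)=F_t(x)\le\sum_i\xi_i(\delta)/\delta .$$
On $\mathcal E_\tau(u)$ this forces $\delta<u$. By (2),
$$F_{2\tau}(\mu_a-2u)\ge F_t(x)=\Gamma_\tau(\delta)\ge\Gamma_{2\tau}(u).$$

Suppose instead that $a$ remains a candidate. Since $\xi_a(u)\le ub_a$, we have $S_a(n)+b_a\ge n(\mu_a-u)$ for all $n$. So $a$ is high at level $\mu_a-u$ throughout the epoch.

Put $z=u^2\Theta_a\tau\ge400K$. In Lemma 2, each of $5\sqrt{K\Theta_a\tau}/u$ and $3KM$ is at most $\Theta_a\tau/4$. Therefore $uF_{2\tau}(\mu_a-2u)\ge z/4$. On the other hand, $N_{2\tau}u^2\le5z\,\Theta/\Theta_a$, so
$$u\Gamma_{2\tau}(u)\le2K+\log(\Theta/\Theta_a)+\log(5z)\le z/200+\log(5z)\le z/4.\qquad∎$$

*Case I: regret due to local arm selection under an accurate floor.*

**Lemma 4.** *Let $\epsilon>0$ and $\mu_k+\epsilon<x<1$. Up to the end of epoch $\tau$, the number of Stage 1 pulls of arm $k$ in slots with $B_t\ge x$ is at most*
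$$\frac{\beta_\tau}{\mathrm{KL}(\mu_k+\epsilon,x)}+\frac{4\xi_k(\epsilon/2)}{\epsilon^2}+M.$$

*Proof.* Let $t$ be the last slot with such a pull. Stage 1 pulls are observed, so their number is at most $n_k(t)+M$. If $n_k(t)>4\xi_k(\epsilon/2)/\epsilon^2$, then $\hat\mu_k(t)\le\mu_k+\epsilon$. Since $U_k(t)\ge B_t\ge x$, this implies $n_k(t)\,\mathrm{KL}(\mu_k+\epsilon,x)\le\beta_\tau$. ∎

*Case II: regret due to external arm selection or an inaccurate floor.*

For $\epsilon\in(0,1]$, call a decision in slot $t$ *$\epsilon$-bad* if $B_t<\mu^*-\epsilon/2$, or if it is a Stage 2 pull of an arm with gap at least $\epsilon$. Put
$$\kappa=K+\log\rho,\qquad\sigma_\tau=\sqrt{\kappa/(\Theta_*\tau)}.$$

**Lemma 5.** *If $\Theta_*\tau\ge24KM$, then each decision of epoch $\tau$ is $\epsilon$-bad with probability at most $C(\sigma_\tau/\epsilon)^3+p_{\tau/2}+p_\tau$.*

*Proof.* Since $\Theta_*\le M$, we have $\tau\ge2$. Write $\sigma=\sigma_\tau$. By enlarging $C$, we may assume $\sigma/\epsilon\le1/800$. Choose a dyadic $u\in[\sqrt{\sigma\epsilon},2\sqrt{\sigma\epsilon})$, so that $u\le\epsilon/8$.

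Lemma 3 applies to $i^*$ and epoch $\tau/2$, with $y\ge\epsilon/(2\sigma)\ge400$. Assume its conclusion, together with $\mathcal V_\tau$, $\mathcal E_\tau(u)$ and $\mathcal H(4u)$. Since $u^6\le64(\sigma/\epsilon)^3$, the total failure probability has the claimed form.

In every slot $t$ of epoch $\tau$, the pooled certificate of resolution $u$ has root at least $\mu^*-2u$. Hence
$$B_t\ge\mu^*-4u\ge\mu^*-\epsilon/2 .$$

Next we bound $\delta_t$. A single certificate of resolution $\delta$ has score at most $\mu^*-\delta$. A pooled certificate with $\delta\ge u$ has root below $\mu^*+\delta$, by (1) and $\mathcal E_\tau(u)$, so its score is also at most $\mu^*-\delta$. It follows that $\delta_t\le4u$. In particular, the relaxed bounds are valid.

If Stage 2 follows a relaxed bound or a single certificate, the pulled arm has mean at least $B_t$, and the decision is not $\epsilon$-bad. Otherwise it follows a pooled certificate with root $x\ge\mu^*-\epsilon/2$. By (1), every arm with gap at least $\epsilon$ has $f_{i,t}(x)\le2\xi_i(\epsilon/2)/\epsilon$. By convexity,
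$$\sum_if_{i,t}(x)^6\ge K\,(F_t(x)/K)^6\ge K\,(2/\delta_t)^6 .$$
Therefore
$$q_t(\{i:\Delta_i\ge\epsilon\})\le\Big(\frac{4u}{\epsilon}\Big)^6\frac1K\sum_i\xi_i(\epsilon/2)^6 .$$
By Lemma 1, the right side has expectation at most $C(\sigma/\epsilon)^3$. ∎

Epoch $\tau$ contains at most $2\Theta\tau$ decisions. Let $h\ge24KM$. Summing Lemma 5 over epochs gives
$$\mathbb E\,\#\{\epsilon\text{-bad decisions in epochs with }\Theta_*\tau\ge h\}\le\frac{C\rho\,\kappa^{3/2}}{\epsilon^3\sqrt h}+CK.\tag{5}$$
The first term comes from a geometric series. For the second, $\sum_\tau\log^{-2}(\Theta\tau)\le C$, because $\Theta\tau\ge48$ and it doubles in each epoch.

The epochs with $\Theta_*\tau<h$ contain at most $2\rho h$ decisions. Taking $h=24KM+\kappa/\epsilon^2$, the expected total number $Z(\epsilon)$ of $\epsilon$-bad decisions satisfies
$$Z(\epsilon)\le C\rho\,(KM+\kappa/\epsilon^2).\tag{6}$$

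**Proof of part (i).** A pull of a suboptimal arm $k$ that is not $\Delta_k$-bad is a Stage 1 pull with $B_t\ge\mu^*-\Delta_k/2$. By Lemma 4 with $\epsilon=\Delta_k/4$, Lemma 1 and Pinsker's inequality, such pulls cost at most $C\log(2+\Theta T)/\Delta_k+M\Delta_k$ in expectation.

A $\Delta_k$-bad pull of arm $k$ is $\epsilon$-bad for every $\epsilon\le\Delta_k$. By (6), all such pulls together cost at most
$$\int_0^{\Delta_{\max}}Z(\max\{\epsilon,\Delta_{\min}\})\,d\epsilon\le C\rho\Big(KM\Delta_{\max}+\frac{\kappa}{\Delta_{\min}}\Big).$$
Adding the two contributions proves (i). ∎

**Proof of part (ii).** Let $\epsilon>0$ be less than a quarter of the smallest difference between distinct elements of $\{0,\mu_1,\dots,\mu_K\}$.

A suboptimal pull that is not $\epsilon$-bad is a Stage 1 pull with $B_t\ge\mu^*-\epsilon$. Apply Lemma 4 with $x=\mu^*-\epsilon$, and use $N_\tau\le2MT+3$. If $\epsilon$ is small enough, these pulls cost at most $(1+\eta)c_1\log T$ plus a constant depending only on $\mu,M,\eta,\epsilon$.

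It remains to bound the cost of the $\epsilon$-bad decisions. For $\rho$ below any fixed $\rho_0$, this cost is bounded by a constant, by (6). So let $\rho\to\infty$, put $\ell=\log\rho$, and fix $\zeta\in(0,1)$.

- The epochs with $\Theta_*\tau\le\zeta\ell$ contain at most $2\zeta\rho\ell$ decisions.
- By (5), the epochs with $\Theta_*\tau\ge\ell/\zeta$ contribute at most $C\epsilon^{-3}\sqrt\zeta\,\rho\ell+CK$.

The remaining epochs are covered by the following lemma, proved in Appendix A.2.

**Lemma 6.** *Fix $\mu,M,\epsilon,\zeta$ as above. As $\rho\to\infty$, uniformly over systems with at most $M$ agents, the expected regret in the epochs with $\zeta\ell<\Theta_*\tau<\ell/\zeta$ is at most $(c_2(\epsilon)+o(1))\rho\ell$, where*
$$c_2(\epsilon)=\max_{\nu\in\{0\}\cup\{\mu_i:\,i\ne i^*\}}\frac{\mu^*-\nu}{\mathrm{KL}(\mu^*,\nu+3\epsilon)}.$$

The function $\mathrm{KL}(\mu^*,\cdot)$ is convex and vanishes at $\mu^*$. Hence $(\mu^*-\nu)/\mathrm{KL}(\mu^*,\nu)$ increases with $\nu<\mu^*$, and so $c_2(\epsilon)\to c_2$ as $\epsilon\to0$.

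Choose $\epsilon$ small, then $\zeta$ small, then $\rho_0$ large. For $\rho\ge\rho_0$, the three ranges of epochs then contribute at most $(1+\eta)c_2\rho\ell$ in total. This proves (ii). ∎

## 5 Conclusion and Future Directions

In `FC-CMA2B`, constrained feedback and asynchrony leave the Lai–Robbins coefficient unchanged. For uniformly consistent algorithms, their worst-case price is an additive term that is asymptotically $c_2\rho\log\rho$.

Some finite-time questions remain. The term $\rho KM\Delta_{\max}$ is dominated by $\rho K/\Delta_{\min}$ when $M\Delta_{\max}\Delta_{\min}\le1$, but we have not shown it to be tight otherwise. We also do not know whether $K/\Delta_{\min}$ can be refined to $\sum_i1/\Delta_i$. Finally, `AAE-POOL` uses the action rates, which `AAE-LCB` does not, and we have not treated communication delays.

## References

[1] L. Yang, Y.-Z. J. Chen, S. Pasteris, M. H. Hajiesmaili, J. C. S. Lui, D. Towsley. Cooperative stochastic bandits with asynchronous agents and constrained feedback. *NeurIPS*, 2021.

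[2] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[3] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

[4] L. Yang, Y.-Z. J. Chen, M. Hajiesmaili, J. C. S. Lui, D. Towsley. Distributed bandits with heterogeneous agents. *INFOCOM*, 2022.

[5] X. Wang et al. Exploration for free: How does reward heterogeneity improve regret in cooperative multi-agent bandits? *UAI*, 2023.

[6] E. Makridis, T. Charalambous. Cooperative bandit learning in directed networks with arm-access constraints. arXiv:2603.22881, 2026.

[7] Y.-Z. J. Chen et al. On-demand communication for asynchronous multi-agent bandits. *AISTATS*, 2023.

[8] O. Avner, S. Mannor, O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012.

[9] C. Rouyer, Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. *COLT*, 2020.

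[10] J. Huang et al. Tiered reinforcement learning: Pessimism in the face of uncertainty and constant regret. *NeurIPS*, 2022.

[11] A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

[12] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[13] E. Kaufmann, W. Koolen, A. Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. *NeurIPS*, 2018.

[14] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[15] D. Simchi-Levi, Z. Zheng, F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969, 2022.

[16] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

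[17] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

## A Supplementary Proofs and Analysis

### A.1 A Proof for Lemma 1

By Hoeffding's lemma, $\exp\big(8u(\pm(S_i(n)-n\mu_i)-nu)\big)$ is a supermartingale for either sign. Ville's maximal inequality gives $\mathbb P(\xi_i(u)\ge z)\le2e^{-8z}$.

It follows that $\mathbb Ee^{4\xi_i(\delta)}\le3$. The arms are independent, so
$$\mathbb P\Big(\sum_i\xi_i(\delta)\ge2K+z\Big)\le3^Ke^{-8K-4z}\le e^{-4z}.$$
Taking $z=\log(N_\tau\delta^2)$ and summing over dyadic $\delta\ge u$ bounds $\mathbb P(\mathcal E_\tau(u)^c)$.

We use [11, Theorem 10], applied to each tail with sampling stopped at the first violation. For $\beta>1$ and $N\ge2$, it gives
$$\mathbb P\big(\exists\,n\le N:\ n\,\mathrm{KL}(S_i(n)/n,\mu_i)>\beta\big)\le2e\lceil\beta\log N\rceil e^{-\beta}.$$
Since $\beta_\tau\le5\log N_\tau$, a union bound over arms gives the bound on $p_\tau$.

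Finally, Hoeffding's inequality gives $\mathbb P(\mathcal H(u)^c)\le\sum_{i,n}(u/(Kn))^6\le u^6$. ∎

### A.2 A Proof for Lemma 6

Implicit constants depend only on $\mu,M,\epsilon,\zeta$. Call the epochs in the statement the *window*, and let $t_0$ be its first slot. The window has $O(1)$ epochs and $O(\rho\ell)$ decisions. In it, $\ell\le\log N_\tau\le\beta_\tau=(1+o(1))\ell$.

By (2) with $u=1$, or directly when $\delta=1$, we have $\Gamma_\tau(\delta)\ge\log N_\tau$. So every pooled root $x$ in the window satisfies
$$F_t(x)\ge\ell.\tag{7}$$

There are only $K-1$ arms other than $i^*$. Hence for some $v\in\{0,\dots,K-1\}$, no ratio $\Theta_i/\Theta_*$ lies in $(\ell^{2v},\ell^{2v+2}]$. Call an arm *slow* if its ratio is at most $\ell^{2v}$, and *fast* otherwise. Arm $i^*$ is slow. By the end of the window, the slow arms have $O(\ell^{2K})$ observations in total. Let $\nu$ be the largest mean of a fast arm, with $\nu=0$ if there is none.

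We may discard events of probability $o(1)$, at a cost of $o(\rho\ell)$. By Lemma 1, we may therefore assume $\mathcal V_\tau$ for all epochs of the window, $\mathcal H(1/\ell)$, and $\xi_i(\ell^{-1/8})\le\ell^{1/8}$ for all $i$. Then all confidence intervals and relaxed bounds in the window are valid, and
$$|S_i(n)-n\mu_i|\le n\ell^{-1/8}+\ell^{1/4}\qquad\text{for all }i,n.\tag{8}$$

*Step 1: if there is a fast arm, then with probability $1-o(1)$ we have $B_t\ge\nu-\epsilon$ throughout the window.*

Let $a$ be a fast arm of mean $\nu$. Let $\tau'$ be the epoch with $\frac14<\ell^{2v}\Theta_*\tau'\le\frac12$. It exists for large $\rho$ because $\Theta_*\le M/\rho$, and it precedes the window.

Every arm better than $a$ is slow, and an agent holding a slow arm has $\omega_j\ge1/(\ell^{2v}\Theta_*)\ge2\tau'$. Also $\Theta_a\tau'>\ell^2/4$ and $N_{\tau'}\ge\rho/(2\ell^{2K})$. Thus Lemma 3 applies to $a$ and $\tau'$ with a dyadic $u\in[\ell^{-1/4},2\ell^{-1/4})$, and $y\ge\ell^{3/2}/(4(K+\ell))\to\infty$. With probability $1-o(1)$, it gives
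$$F_t(\nu-2u)\ge\Gamma_{2\tau'}(u)\ge\ell^{5/4}/3$$
throughout the window.

For a fixed dyadic $\delta\le\epsilon/4$, we have $\Gamma_\tau(\delta)=O(\ell)$ in the window. The corresponding certificate therefore has score at least $\nu-2u-2\delta\ge\nu-\epsilon$. We assume this conclusion from now on.

*Step 2: in the window, $n_{i^*}(t)\ge\Theta_*(t-t_0)-O(\sqrt\ell)$.*

Since $n_{i^*}(t)=O(\ell)$, inequality (8) gives
$$F_t(\mu^*)\le K\ell^{1/4}+\ell^{-1/8}n_{i^*}(t)=o(\ell).$$
By (7), all pooled roots are below $\mu^*$. So are all single scores, and hence $i^*$ remains a candidate. Since $b_{i^*}\ge\sqrt{\zeta\ell/K}\ge\ell^{1/4}$, inequality (8) also shows that $i^*$ is always high at level $\mu^*-\epsilon$.

Fix an epoch of the window and form the intervals $J_s$ with $a=i^*$. By (3) and (8), a high suboptimal arm has $\epsilon\,n_i(t)\le b_i+\ell^{1/4}$. So the number $Y_s$ of high observations of suboptimal arms in $J_s$ is $O(2^{s/2}\sqrt\ell)$, uniformly in $s$.

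Arm $i^*$ is observed at most $\Theta_*|J_s|+M$ times in $J_s$. Hence (4) gives
$$(2^s-1)\,\Theta_*|J_s|\le Y_s+2M,$$
and so $\sum_{s\ge1}\Theta_*|J_s|=O(\sqrt\ell)$. The agents of $\mathcal A_{i^*}$ therefore make $O(\sqrt\ell)$ decisions in the interval $\bigcup_{s\ge1}J_s$. In $J_0$, all but at most $Y_0=O(\sqrt\ell)$ of their decisions observe $i^*$. Summing over the $O(1)$ epochs proves the claim.

*Step 3: put $B_t^+=\max\{B_t,\max_i\tilde L_i(t)\}$. In the window, Stage 2 assigns probability $o(1)$ to the arms with mean below $B_t^+-\epsilon$.*

If Stage 2 follows a relaxed bound or a single certificate, this probability is zero. Otherwise it follows a pooled certificate with root $x\ge B_t=B_t^+$. By (8), each arm in question has $f_{k,t}(x)\le\ell^{1/4}$. By (7), some arm has surplus at least $\ell/K$. So the probability is at most $K(K\ell^{-3/4})^6$.

*Step 4: let*
$$t_1=t_0+\frac{\ell}{\Theta_*\mathrm{KL}(\mu^*,\nu+3\epsilon)}.$$
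*For window slots $t\ge t_1$, we have $B_t\ge\nu+\epsilon$ and $B_t^+\ge\mu^*-o(1)$.*

By Step 2, $n_{i^*}(t)\ge(1-o(1))\ell/\mathrm{KL}(\mu^*,\nu+3\epsilon)$. By (8), $\hat\mu_{i^*}(t)=\mu^*+o(1)$. Since $\mathrm{KL}(\mu^*,\nu+2\epsilon)>\mathrm{KL}(\mu^*,\nu+3\epsilon)$, it follows for large $\rho$ that $L_{i^*}(t)\ge\nu+2\epsilon$. Hence $B_t\ge\nu+\epsilon$.

If the leading certificate is single, its arm has mean above $\nu$ and is therefore slow. Thus $1/\delta_t=O(\ell^{2K})$.

If it is pooled, then $1/\delta_t\le F_t(x)$ with $x\ge\nu+\epsilon$. Each fast arm contributes at most $\ell^{1/4}$ to $F_t(x)$, and each slow arm contributes at most its number of observations. Again $1/\delta_t=O(\ell^{2K})$.

In both cases $\tilde L_{i^*}(t)\ge\hat\mu_{i^*}(t)-O(\sqrt{(\log\ell)/\ell})=\mu^*-o(1)$.

*Step 5: counting the regret.*

We set aside three groups of pulls in the window.

- Stage 1 pulls of slow arms. There are $O(\ell^{2K})$ of them.
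- Stage 1 pulls of a suboptimal arm $k$ with $B_t\ge\mu_k+\epsilon$. By Lemma 4, with $\epsilon/2$ in place of $\epsilon$, their expected number is $O(\ell)$.
- Stage 2 pulls of arms with mean below $B_t^+-\epsilon$. By Step 3, their expected number is $o(\rho\ell)$.

By Step 1 and the choice of $\epsilon$, every other pull before $t_1$ has mean at least $\nu$. (This is trivial if there is no fast arm.) By Step 4, every other pull from $t_1$ on is optimal. The expected regret in the window is therefore at most
$$(\mu^*-\nu)\,\Theta(t_1-t_0)+o(\rho\ell)\le(c_2(\epsilon)+o(1))\rho\ell.\qquad∎$$

### A.3 A Proof for Theorem 1

We use the standard change-of-measure inequality [16]. Let $W\in[0,1]$ be determined by the arms pulled in slots $1,\dots,T$. For two instances $\mu$ and $\mu'$,
$$\sum_i\mathbb E[n_i(T)]\,\mathrm{KL}(\mu_i,\mu_i')\ge\mathrm{KL}(\mathbb EW,\mathbb E'W)\ge\mathbb EW\log\frac1{\mathbb E'W}-\log2.\tag{9}$$
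It follows from the chain rule and data processing. Unobserved pulls contribute no divergence.

Fix a small $\alpha>0$ and an integer $w\ge1/\alpha$. Put $\omega=\lfloor(r-1)/(1+1/w)\rfloor$, and consider the following system.

- Agent 1 holds only $i^*$ and acts every $\omega$ slots.
- Agent 2 holds all other arms and acts every $w$ slots.
- Agent 3 holds no arm and acts in every slot.

Under $\mu$, we have $\rho=\omega(1+1/w)+1\le r$. Under any instance in which agent 2 holds an optimal arm, the ratio is at most $3w$. Uniform consistency therefore gives $R_t\le At^\alpha$ for the finitely many alternatives below, with $A$ independent of $r$.

*(1) Regret of agent 2.* This is the argument of Lai and Robbins [2]. Fix $i\ne i^*$, and let $\mu'$ raise $\mu_i$ to $\mu^*+\alpha<1$. Let $E$ be the event $n_i(T)<T/(2w)$.

Under $\mu'$, this event forces agent 2 to make $\Omega(T)$ pulls with gap at least $\alpha$. So $\mathbb P'(E)=O(T^{\alpha-1})$. If $\mathbb E\,n_i(T)\le\sqrt T$, then $\mathbb P(E)=1-o(1)$, and (9) gives
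$$\mathbb E\,n_i(T)\ge\frac{(1-2\alpha)\log T}{\mathrm{KL}(\mu_i,\mu^*+\alpha)}$$
for all $T$ beyond a threshold independent of $r$. If $\mathbb E\,n_i(T)>\sqrt T$, the same bound is immediate for large $T$. All these pulls are made by agent 2, and each costs $\Delta_i$.

*(2) Regret of agent 3.* Let $\mu''$ lower the mean of $i^*$ to $x=\mu^*-\Delta_{\min}-\alpha>0$. Put
$$m=\Big\lfloor\frac{(1-3\alpha)\log\omega}{\mathrm{KL}(\mu^*,x)}\Big\rfloor,\qquad t=m\omega\le T_r .$$
Let $E$ be the event that agent 3 pulls $i^*$ at least $\alpha t$ times by slot $t$. Under $\mu''$, each such pull costs $\alpha$. For large $r$ we have $m\ge1$, so
$$\mathbb P''(E)\le A\alpha^{-2}t^{\alpha-1}\le A\alpha^{-2}\omega^{\alpha-1}.$$

The event $E$ depends on the rewards of $i^*$ only through the first $m$ of them. Let $\Lambda$ be their log-likelihood ratio of $\mu$ against $\mu''$. Under $\mu$, the law of large numbers gives $\Lambda/\log\omega\to1-3\alpha$ in probability as $r\to\infty$. Hence
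$$\mathbb P(E)\le\mathbb P\big(\Lambda>(1-2\alpha)\log\omega\big)+\omega^{1-2\alpha}\,\mathbb P''(E)\longrightarrow0 .$$
So agent 3 has expected regret at least $(1-o(1))(1-\alpha)\Delta_{\min}\,m\omega$ by slot $t$.

The two bounds concern different agents, so they add. Since $\omega\ge(1-o(1))r/(1+\alpha)$, choosing $\alpha$ small and then $r$ large proves the theorem. ∎

The empty local set serves only to make the two terms add. If empty sets are excluded, delete agent 3, take $w=1$ and $\omega=\lfloor r-1\rfloor$, and apply both arguments to agent 2. This gives the larger of the two terms, so each constant remains optimal.

### A.4 A Proof for Theorem 2

*(a)* We follow the averaging argument of [17]. Put $k=K-1$, $m=\lfloor k/(32\Delta^2)\rfloor\ge k/(64\Delta^2)$, and $T=m\omega$.

In instance $0$, arm 1 has mean $1/4$ and all other arms have mean $1/2$. For $i\ge2$, instance $i$ raises the mean of arm $i$ to $1/2+\Delta$. Let $W_i$ be the fraction of the first agent's $T$ pulls that go to arm $i$.

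Since $\mathrm{KL}(\frac12,\frac12+\Delta)\le4\Delta^2$, inequality (9) and Pinsker's inequality give
$$\mathbb E_iW_i\le\mathbb E_0W_i+\sqrt{2\Delta^2\,\mathbb E_0n_i(T)} .$$
We have $\sum_{i\ge2}n_i(T)\le m$. By Jensen's inequality, the average of the right side over $i\ge2$ is at most $1/k+\sqrt{2\Delta^2m/k}\le3/4$. So some instance $i$ has $R_T\ge\Delta T/4\ge k\omega/(256\Delta)$.

*(b)* Put $m=\lfloor\log\omega/(64\Delta^2)\rfloor$, so that $T=(m+1)\omega$ and $n_2(T)\le m$. Consider the two instances with $\mu_1=\frac12$, $\mu_2=\frac12\pm\Delta$, and all other means equal to $\frac14$. The plus instance has $\rho=\omega+1$, and the minus instance has $\rho\le2$. Let $W$ be the fraction of the first agent's $T$ pulls that go to arm 2.

If $\mathbb E_+W\le1/2$, the plus instance has $R_T\ge\Delta T/2\ge\omega\log\omega/(128\Delta)$.

Otherwise, use (9) and $\mathrm{KL}(\frac12+\Delta,\frac12-\Delta)\le16\Delta^2$ to get
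$$\tfrac12\log\frac1{\mathbb E_-W}-\log2\le16m\Delta^2\le\tfrac14\log\omega .$$
Thus $\mathbb E_-W\ge1/(4\sqrt\omega)$, and the minus instance has $R_T\ge\Delta T/(4\sqrt\omega)\ge\sqrt\omega\log\omega/(256\Delta)$. ∎
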